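# Provable Advantage of Sorting by Norm on Single-Index Targets with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass SGD needs about $d^{k-1}$ samples to learn a Gaussian single-index model with information exponent $k\ge3$, whereas statistical query bounds place the threshold at $d^{k/2}$. The known ways of closing this gap change the algorithm. We show that it suffices to change the order of the data. If an ordinary i.i.d. Gaussian dataset is sorted by increasing input norm, then one pass of spherical SGD on a ReLU neuron, with the square loss and a constant learning rate, recovers the hidden direction from $O(d^{k/2})$ samples for odd $k$, and from $O(d^{k/2}\log d)$ samples for even $k$. No order based on the norms does better by more than logarithmic factors, and the random order needs $\tilde\Omega(d^{k-1})$ samples under every learning rate schedule. If examples may also be skipped according to a threshold on the label, the same upper bounds hold with the generative exponent in place of $k$.

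## 1 Introduction

A learner that receives a dataset is free to choose the order in which to read it. Curriculum learning [BLCW09] uses this freedom by placing easy examples at the start. Abbe, Cornacchia and Lotfi [ACL23] proved that this can reduce the number of steps needed to learn a parity. Their dataset contains a small fraction of sparse inputs, which can be recognized by their Hamming weight without looking at the labels. On those inputs the parity has a first-order correlation with its support. Training on them first reveals the support, and training on the full dataset completes the task.

In that work the easy examples are built into the input distribution. We apply the same idea where none have been built in: the single-index model, in which $x\sim N(0,I_d)$ and the label depends on one projection $\langle w^*,x\rangle$.

This model has a well-known gap. If the link function has information exponent $k\ge3$, one-pass SGD needs about $d^{k-1}$ samples [BGJ21, BS26]. Correlational statistical query bounds only ask for $d^{k/2}$, and this rate is achievable [DNGL23]. However, the known methods that achieve it smooth the loss, perturb the weights, reuse the data or compute a spectral estimator. It remained open whether the ordinary one-pass update can reach $d^{k/2}$ on Gaussian data. We prove that it can, provided that the short inputs come first.

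The reason is visible for the target $y=z^3-3z$, where $z=\langle w^*,x\rangle$. Under the Gaussian law, $y$ is uncorrelated with $z$, and the gradient at a random initialization has a signal of order $1/d$. Conditionally on the norm,
$$
\mathbb E\big[yz\,\big|\,\|x\|=r\big]=\frac{3r^2}{d}\Big(\frac{r^2}{d+2}-1\Big).
$$
Since $\|x\|^2$ fluctuates by $\sqrt d$, short inputs carry a first-order signal of size $1/\sqrt d$, and long inputs carry the opposite one. In a shuffled dataset the two cancel. In a sorted dataset, the first has time to move the iterate to a constant overlap with $w^*$, where the second is too weak to undo the progress.

For this target, sorting lowers the sample complexity of SGD from $\tilde\Theta(d^2)$ to $O(d^{3/2})$. The count includes every example that is drawn, so the separation holds for samples as well as for training steps.

### 1.1 Related Literature

The information exponent was introduced in [DH18, BGJ21]. Ben Arous, Gheissari and Jagannath [BGJ21] established the rate $\tilde\Theta(d^{k-1})$ for spherical one-pass SGD with small learning rates. Barzilai and Shamir [BS26] proved the lower bound for unprojected SGD and for a wide class of architectures. Both results assume that the examples arrive i.i.d.

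Damian, Nichani, Ge and Lee [DNGL23] reached $\tilde O(d^{k/2})$ by running SGD on a smoothed loss. Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] identified the generative exponent $k_G$. They gave statistical query and low-degree lower bounds at $d^{k_G/2}$ and matched them with a partial trace estimator, following [HSSS16]. Chen et al. [CWL+25] combine a label transformation with weight perturbations. Wei, Damian and Lee [WDL26] average the iterates of Langevin dynamics on the empirical loss. Our last step, in which averaging removes a diffusing component of the iterate, is in the spirit of theirs. Reusing batches can lower the exponent that governs SGD by implicitly transforming the labels [ADK+24, LOSW24]. This mechanism gives nothing when the two exponents coincide, as they do for binary labels.

The closest work on the technical side is that of Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25]. They showed that, given $\|x\|$, the target has components on the spherical harmonics of degree one or two. They interpreted smoothing and partial traces through these components, and attributed the slowness of SGD to its ignoring the norm. The observation that the norm is useful is therefore theirs. Their estimators use it explicitly. Here it enters only through the order of the data, and the analysis has to control all the intermediate degrees, as well as the long inputs that arrive later.

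Provable benefits of curricula are known for parities [CM23, ACL23] and have been analyzed in a teacher-student model with prescribed easy examples [SMS22]. Single-index models are also known to become easier under a randomly shifted input law [CMM25]. All of these works rely on a specially chosen input distribution, whereas we keep the standard Gaussian. Our decomposition of the dynamics into drift and martingale follows [BGJ21], and our lower bound uses exponential drift analysis in the style of [Haj82].

## 2 Setting and Informal Contributions

The dataset consists of $n$ i.i.d. pairs $(x,y)$ with
$$
x\sim N(0,I_d),\qquad y\sim \mathsf P(\cdot\mid z^*),\qquad z^*=\langle w^*,x\rangle .
$$
The unit vector $w^*$ is unknown. The kernel $\mathsf P$ does not depend on $d$, and the real label $y$ has finite moments of all orders.

Let $\mathrm{He}_i$ be the monic Hermite polynomials, and let $f_i=\mathbb E[y\,\mathrm{He}_i(z^*)]$. The *information exponent* and the *generative exponent* are
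$$
k_I=\min\{i\ge1: f_i\ne0\},\qquad k_G=\min\{i\ge1:\ \mathbb E[\mathrm{He}_i(z^*)\mid y]\text{ is not a.s. }0\}.
$$
One always has $k_G\le k_I$. We measure the progress of a unit vector $w$ by its *overlap* $\langle w,w^*\rangle$.

**Informal Description of the Two Training Strategies.** We train a neuron $a\,\sigma(\langle w,x\rangle)$ by SGD on the unit sphere, with the output weight $a$ held fixed. Every example is used once. The two strategies differ only by a permutation of the dataset:

- (standard training) the examples are read in the order in which they were drawn;
- (curriculum training) the examples are read by increasing $\|x\|$.

**Informal Description of the Results.**

**Theorem 1 (Theorem 3 and Corollary 1, Informal).** *Let $k=k_I\ge3$. Take a ReLU neuron with a small positive bias and a suitable output sign, trained on the square loss with a constant learning rate. Curriculum training reaches a constant overlap with $O(d^{k/2})$ samples if $k$ is odd, and with $O(d^{k/2}\log d)$ samples if $k$ is even. The average of its iterates recovers $\pm w^*$ to any fixed accuracy.*

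**Theorem 2 (Theorem 5, Informal).** *Let $k=k_I\ge3$. For the square loss, any activation and any learning rate schedule, standard training needs $\tilde\Omega(d^{k-1})$ samples before an iterate has constant overlap. Every order that is chosen from the norms needs $\tilde\Omega(d^{k/2})$ samples.*

**Conclusion of Results.** Suppose that $d^{k/2}\ll n\ll d^{k-1}$, up to logarithms. Then the same algorithm on the same dataset succeeds in the sorted order and fails in the random order. Moreover, sorting attains the best exponent available to any curriculum based on the norms. With one threshold on the label, the exponent $k_I$ improves to $k_G$ (Corollary 2), which is the rate conjectured to be optimal among efficient algorithms [DPLB24].

## 3 Positive Results for Curriculum Training

**The Algorithm.** The loss and the activation enter through a measurable *update function* $g:\mathbb R^2\to\mathbb R$, which satisfies $|g(y,z)|\le C(1+|y|+|z|)^C$ for some $C$. The square loss and the correlation loss correspond, respectively, to
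$$
g(y,z)=a\,(y-a\sigma(z))\,\sigma'(z)\qquad\text{and}\qquad g(y,z)=a\,y\,\sigma'(z). \tag{1}
$$

**Definition 1 (One-pass spherical SGD).** Let $w_0$ be uniform on the unit sphere, and let $P_w=I-ww^\top$. Given examples $(x_t,y_t)_{t\le n}$ and learning rates $\eta_t\ge 0$, set
$$
\tilde w_t=w_{t-1}+\eta_t\, g\big(y_t,\langle w_{t-1},x_t\rangle\big)\,P_{w_{t-1}}x_t,\qquad w_t=\tilde w_t/\|\tilde w_t\|.
$$
We write $m_t=\langle w_t,w^*\rangle$.

This is the algorithm studied in [BGJ21].

**The Sign Condition.** Conditioning on the norm creates signals at several degrees. The next definition asks that they all point the same way on short inputs.

**Definition 2.** Let $G\sim N(0,1)$ be independent of $(y,z^*)$, and let
$$
\gamma_{i,j}=\mathbb E\big[g(y,G)\,\mathrm{He}_i(z^*)\,\mathrm{He}_j(G)\big].
$$
The *exponent* of $g$ is the least $k\ge1$ such that $\gamma_{k,j}\neq0$ for some $j\ge0$. We call $g$ *alternating* if
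$$
(-1)^j\,\gamma_{k,k-1-2j}>0\qquad\text{for all integers }0\le j\le (k-1)/2 .
$$

The exponent of any $g$ is at least $k_G$. For the updates (1) it equals $k_I$, unless $a\sigma'$ vanishes almost everywhere. The ReLU has the required signs, whatever the link function.

**Proposition 1.** *Let $k=k_I$. There is $b_k>0$, depending only on $k$, with the following property. If $\sigma(z)=\max\{z+b,0\}$ with $0<b\le b_k$, and $a$ has the sign of $(-1)^{\lfloor (k-1)/2\rfloor}f_k$, then both updates in (1) are alternating.*

**Main Theorem.** For a unit vector $w$ of overlap $m$, the population drift is
$$
h(m)=\mathbb E\big[g(y,\langle w,x\rangle)\,\langle w^*,P_wx\rangle\big].
$$
Let $m^*$ be the supremum of the $u\le1$ such that, for all $0<m<u$, we have $h(m)>0$ and, when $k$ is even, also $h(-m)<0$. Population gradient flow started at a small positive overlap climbs at least to $m^*$. For alternating $g$, Lemma 2 shows that $m^*$ is a positive constant.

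Put $\ell_d=1$ for odd $k$, and $\ell_d=\log d$ for even $k$.

**Theorem 3 (Main Positive Result).** *Let $g$ be alternating with exponent $k\ge3$. There is $\theta_0>0$ such that, for all $\theta\in(0,\theta_0]$ and $\delta>0$, the following holds for some constant $C$ and all large $d$. Sort the dataset by increasing norm, and run SGD with*
$$
\eta_t=\eta:=\theta\,d^{-(k+2)/4},\qquad C\,d^{k/2}\,\ell_d\le n\le d^k .
$$
*Then, with probability at least $1-\delta$:*

1. *$|m_t|\ge m^*-\delta$ for all $n/2\le t\le n$;*
2. *the sum $\bar w=\sum_{n/2<t\le n}w_t$ satisfies $|\langle\bar w,w^*\rangle|\ge(1-\delta)\|\bar w\|>0$.*

**Corollary 1.** *If $k_I\ge3$, Theorem 3 holds with $k=k_I$ for the ReLU neuron of Proposition 1, under either loss in (1). If $\mathbb E[y\mid z^*]=\mathrm{He}_k(z^*)$, then $m^*=1$, so the last iterate itself recovers $\pm w^*$.*

The second assertion follows from formula (2) in the appendix, which in this case gives $h(m)=c\,(1-m^2)m^{k-1}$ with $c>0$.

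A curriculum that also consults the labels can do better.

**Corollary 2.** *Let $k=k_G\ge3$, and let $\sigma(z)=\max\{z+b,0\}$ with $0<b\le b_k$. There are a threshold $y_0$ and an output weight $a$, depending only on $\mathsf P$ and $b$, such that Theorem 3 holds with this $k$ for SGD on the square loss that skips the examples with $y>y_0$.*

**Remark 1.** The norms are independent of the directions $x/\|x\|$, so the sorted order is computed without any information about $w^*$. Sorting takes $O(nd+n\log n)$ operations, which is of the same order as the pass of SGD. Under the correlation loss the neurons of a two-layer network evolve separately, so two neurons with output weights $\pm a$ remove the need to know the sign of $f_k$.

**Remark 2.** The proof uses two properties of the order. It is determined by the norms, and the examples in a certain band of small norms appear consecutively within the first quarter. The theorem therefore also holds for a two-stage curriculum as in [ACL23], which presents this band first and all other examples afterwards.

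**Proof Outline.** Let $\varepsilon=d^{-1/4}$. For a constant fraction of the inputs, the law of $x$ given its norm, projected on the plane of $w$ and $w^*$, is a Gaussian reweighted by roughly $e^{-\alpha s}$. Here $s$ is the squared length of the projection, and $\alpha\asymp\varepsilon^2$. Each power of $s$ lowers the degree of the drift by two, so the drift is approximately
$$
\sum_{0\le j\le (k-1)/2}\frac{(-\alpha)^j}{j!}\,\frac{\gamma_{k,k-1-2j}}{(k-1-2j)!}\;m^{k-1-2j}.
$$
For alternating $g$ all coefficients are positive. The sum then has the same shape as the drift that [DNGL23] obtain by explicit smoothing. A Lyapunov function shows that the overlap becomes constant within $O(d^{k/2}\ell_d)$ such examples. After that, the norm changes the drift by only $o(1)$, and the remaining examples preserve the progress. The full proof is in Appendix A.

**Several Directions.** The first phase extends to targets that are themselves two-layer networks. Let $y=\sum_{q=1}^Qf^{(q)}(\langle w_q^*,x\rangle)$, where $Q$ is fixed and the unit vectors $w_q^*$ have a fixed invertible Gram matrix. Suppose that each $f^{(q)}$ has polynomial growth and information exponent $k\ge3$. Let $\Pi$ be the projection on the span of the $w_q^*$.

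**Theorem 4 (Several Directions).** *Use either update in (1), with $\sigma$ as in Proposition 1. For odd $k$, take any $a\ne0$. For even $k$, assume that the $k$-th Hermite coefficients of the $f^{(q)}$ have a common sign, and choose $a$ as in Proposition 1. There is $\bar m>0$ such that, for $\eta$ and $n$ as in Theorem 3 with suitable constants, curriculum training produces an iterate with $\|\Pi w_t\|\ge\bar m$ with probability at least $1-\delta$.*

## 4 Negative Results for Standard Training and Other Orders

We now allow any update function, alternating or not. The learning rate $\eta_t$ may be an arbitrary function of $w_0$ and of the examples read before step $t$.

**Theorem 5 (Main Negative Result).** *Let $g$ have exponent $k\ge3$. There are $c,C>0$ such that each of the following holds with probability $1-o(1)$.*

1. *In standard training with $n\le c\,d^{k-1}/(\log d)^{2k-4}$, we have $\max_{t\le n}|m_t|\le C\log d/\sqrt d$.*
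2. *Let the order be any function of the $n$ norms, and let the learning rates depend on the norms as well. If $n\le c\,d^{k/2}/(\log d)^{(k-2)/2}$, then $\max_{t\le n}|m_t|\le(\log d/d)^{1/4}$.*

**Remark 3.** The exponent in part 1 is known from [BGJ21, BS26], under restrictions on the learning rate. We include this part so that the separation concerns exactly the algorithm of Theorem 3 and cannot be removed by tuning. Both parts are statements about the iterates, and make no claim about their averages.

**Remark 4.** A rule that skips examples according to the label and the current prediction, such as a fixed threshold on the loss, can be absorbed into $g$. By part 1, such a rule still needs $\tilde\Omega(d^{k_G-1})$ samples in the random order. So the label threshold alone cannot give Corollary 2.

## 5 Conclusion

We have shown that the gap between $d^{k-1}$ and $d^{k/2}$ for one-pass SGD disappears once the dataset is sorted by norm. A Gaussian sample already contains examples that play the role of the sparse inputs of [ACL23], and shuffling hides them by cancellation.

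Our results are asymptotic, and the constants in the proofs are large. They concern spherical SGD with batch size one and a learning rate that depends on $k$. It would be interesting to treat unprojected training of all the layers. Another question is which multi-index targets, in the sense of [ABM23], benefit from sorting. The mechanism does not apply to a harmonic target such as $x_1x_2x_3$, which has no lower-degree component on any sphere.

## A Proof of Theorem 3

### A.1 Proof Setup

Throughout, $g$ has exponent $k\ge3$, $n\le d^k$, $d$ is large and $\varepsilon=d^{-1/4}$. The positive constants $c,C$ may change from line to line, and never depend on $d$, $n$, the radius or the iterate. Sections A.1 and A.2 are also used for Theorem 5. In them, $g$ is alternating only where stated, and no constant depends on the learning rate.

For an iterate $w$ of overlap $m$, put $\nu=\sqrt{1-m^2}$. Almost surely $\nu>0$ at all steps. Write $w=mw^*+\nu e$ with $e$ a unit vector orthogonal to $w^*$, and let $w^\perp=\nu w^*-me$. For an example $(x,y)$, define
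$$
z=\langle w,x\rangle,\qquad z_\perp=\langle w^\perp,x\rangle,\qquad s=z^2+z_\perp^2,\qquad \xi=\langle w^*,P_wx\rangle=\nu z_\perp .
$$
Then $z^*=mz+\nu z_\perp$. We abbreviate $g(y,z)$ to $g$.

We write $\mathbb E_r$ for the expectation when $x$ is uniform on the sphere of radius $r$, and set $h_r(m)=\mathbb E_r[g\xi]$. Let
$$
\alpha=\frac12\Big(\frac{d-4}{r^2}-1\Big),\qquad\bar\alpha=\max\{|\alpha|,\varepsilon^2\},\qquad A=\sqrt{10\,k!}\,.
$$
A radius is *typical* if $|r^2-d|\le C_k\sqrt{d\log d}$, where $C_k$ is chosen so that a Gaussian input violates this with probability at most $d^{-k-1}$. Typical radii satisfy $\bar\alpha\le C\sqrt{\log d/d}$. A radius is *short* if $A\varepsilon^2\le\alpha\le2A\varepsilon^2$. The law of an example is *admissible* if $x$ is standard Gaussian, or uniform on a sphere of typical radius.

**Lemma 1.** *With probability $1-o(1)$, all $n$ radii are typical. There is also a constant $\rho>0$ such that, if $n\ge d$, then with probability $1-o(1)$ the short examples fill at least $\rho n$ consecutive positions of the sorted dataset, all in its first quarter.*

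*Proof.* The first claim is a union bound. By the central limit theorem, $\sqrt d\,\alpha(\|x\|)$ converges in law to $N(0,1/2)$. This law gives positive mass to $[A,2A]$ and mass less than $1/10$ to $[A,\infty)$. As $\alpha$ decreases with $r$, the second claim follows from Chebyshev's inequality. ∎

Conditionally on the radii, and in any order determined by them, the examples are independent and each input is uniform on its sphere.

### A.2 The Drift on a Sphere

**Lemma 2.** *For Gaussian $x$ and $|m|<1$,*
$$
h(m)=(1-m^2)\sum_{l\ge0}\gamma_{l+1,l}\frac{m^l}{l!}. \tag{2}
$$
*In particular, $h$ is continuous. For $|m|\le1/2$ and $2j+1\le k$,*
$$
\mathbb E[g\,\xi\,s^j]=\frac{\gamma_{k,k-1-2j}}{(k-1-2j)!}\,m^{k-1-2j}+O(|m|^{k-2j}). \tag{3}
$$

*Proof.* Let $F$ be square integrable for the standard Gaussian measure on $\mathbb R^2$. We claim that, for $p\ge0$,
$$
\mathbb E\big[F(z^*,z)\mathrm{He}_p(z_\perp)\big]=\nu^p\sum_{l\ge0}\frac{m^l}{l!}\,\mathbb E\big[F(z^*,G)\mathrm{He}_{l+p}(z^*)\mathrm{He}_l(G)\big]. \tag{4}
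$$
For $F=\mathrm{He}_i\otimes\mathrm{He}_j$, both sides equal $i!\,m^j\nu^p\,\mathbf 1\{i=j+p\}$. This follows from the addition formula
$$
\mathrm{He}_i(mz+\nu z_\perp)=\sum_l\binom il m^l\nu^{i-l}\,\mathrm{He}_l(z)\,\mathrm{He}_{i-l}(z_\perp).
$$
Both sides are also continuous in $F\in L^2$. On the left, the density of $(z^*,z)$ with respect to the product measure lies in $L^q$ for all $q<1+1/|m|$, hence for some $q>2$. On the right, the $l$-th term is at most $\|F\|_2\,|m|^l\sqrt{(l+p)!/l!}$ in absolute value. This proves (4).

Now expand
$$
z_\perp(z^2+z_\perp^2)^j=\sum_{p\text{ odd},\ p\le2j+1}q_p(z)\,\mathrm{He}_p(z_\perp),
$$
where the $q_p$ are polynomials and $q_{2j+1}=1$. Apply (4) to $F(z^*,z)=q_p(z)\int g(y,z)\,\mathsf P(dy\mid z^*)$. The case $j=0$ gives (2).

In general, the $l$-th term is a finite linear combination of the coefficients $\gamma_{l+p,\cdot}$. Since $p\ge1$, it vanishes unless $l+p\ge k$. The lowest power of $m$ therefore comes from $p=2j+1$ and $l=k-1-2j$. The other terms sum to $O(|m|^{k-2j})$, and $\nu^{p+1}=1+O(m^2)$. This gives (3). ∎

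The projection of the uniform law on the sphere of radius $r$ onto a plane has density $\frac{d-2}{2\pi r^2}(1-s/r^2)_+^{(d-4)/2}$. Hence, for any function $F$ of $(y,z,z_\perp)$,
$$
\mathbb E_r[F]=\frac{d-2}{r^2}\,\mathbb E[F\,\Psi(s)],\qquad\Psi(s)=e^{s/2}\,(1-s/r^2)_+^{(d-4)/2}. \tag{5}
$$
Let $\psi_j$ be the Taylor coefficients of $\Psi$ at zero.

**Lemma 3.** *Let $r$ be typical, and fix $J\ge1$. For all $s\ge0$ and $j\ge 0$, we have $0\le\Psi(s)\le e^{s/8}$ and*
$$
|\psi_j|\le e^2\bar\alpha^j,\qquad\Big|\psi_j-\frac{(-\alpha)^j}{j!}\Big|\le\frac{5\,\bar\alpha^j}{\bar\alpha^2d},\qquad\Big|\Psi(s)-\sum_{j<J}\psi_js^j\Big|\le C(\bar\alpha s)^Je^{s/8}.
$$

*Proof.* For $|s|<r^2$ we have $\Psi(s)=e^{-\alpha s-T(s)}$, where
$$
T(s)=\frac{d-4}2\sum_{l\ge2}\frac{s^l}{l\,r^{2l}} .
$$
Since $T\ge0$ on $[0,r^2)$, we get $\Psi(s)\le e^{\bar\alpha s}\le e^{s/8}$ for all $s\ge0$.

On the complex disc $|s|\le1/\bar\alpha\le\sqrt d$, we have $|T(s)|\le|s|^2/d\le1/(\bar\alpha^2d)\le1$. So on this disc, $|\Psi|\le e^2$ and $|\Psi(s)-e^{-\alpha s}|\le e(e-1)|T(s)|\le5/(\bar\alpha^2d)$. Cauchy's estimates give both bounds on $\psi_j$.

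For $\bar\alpha s\le1/2$, the remainder bound follows by summing a geometric series. For $\bar\alpha s>1/2$, it follows by bounding $\Psi(s)$ and each $\psi_js^j$ separately. ∎

By (5), Lemma 3 and Cauchy–Schwarz, every moment of $g$, $z$, $z_\perp$ and $\|x\|^2/d$ is bounded uniformly over admissible laws and over $m$.

**Lemma 4.** *For typical $r$, we have $h_r(m)=h(m)+o(1)$, uniformly in $r$ and $|m|<1$. Moreover,*
$$
|h_r(m)|\le C\big(|m|+\sqrt{\bar\alpha}\,\big)^{k-1}\qquad\text{for }|m|\le1/2. \tag{6}
$$
*If $g$ is alternating, there is a constant $\bar m\in(0,m^*/2]$ such that $m^{k-1}h(m)>0$ for $0<|m|\le\bar m$, and such that, for short $r$ and $|m|\le\bar m$,*
$$
\begin{aligned}
h_r(m)&\ge c\,(\varepsilon+|m|)^{k-1}&&\text{if $k$ is odd},\\
\operatorname{sgn}(m)\,h_r(m)&\ge c\,\varepsilon^{k-2}|m|-C\varepsilon^k&&\text{if $k$ is even}.
\end{aligned} \tag{7}
$$

*Proof.* By (5), Lemma 3 and Cauchy–Schwarz,
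$$
h_r(m)=\frac{d-2}{r^2}\sum_{j<J}\psi_j\,\mathbb E[g\xi s^j]+O(\bar\alpha^J).
$$
The prefactor is $1+o(1)$, so $J=1$ gives the first claim. Now take $J=\lceil k/2\rceil$. Every index $j<J$ satisfies $2j+1\le k$, and (6) follows from (3).

If $r$ is short, then $\bar\alpha=\alpha$ and $\alpha^2d\ge10\,k!$. Lemma 3 gives $(-1)^j\psi_j\ge\alpha^j/(2\,j!)$ for $j<J$. Choose $\bar m\le m^*/2$ so that, for $|m|\le\bar m$, each error in (3) is at most half of its main term. The case $j=0$ gives the sign of $h$.

By the alternating condition, each $\psi_j\mathbb E[g\xi s^j]$ now equals $m^{k-1-2j}$ times a number that is at least $c\,\varepsilon^{2j}$.

- For odd $k$, all these terms are nonnegative. Keep $j=0$ and $j=(k-1)/2$. They absorb the remainder, which is $O(\varepsilon^{k+1})$.
- For even $k$, all these terms have the sign of $m$. Keep $j=k/2-1$. The remainder is $O(\varepsilon^k)$. ∎

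We also need to know that the gradient noise does not degenerate.

**Lemma 5.** *For every $\delta>0$ there is $c_\delta>0$ such that, under any admissible law and for $|m|\le1-\delta$, the event*
$$
\mathcal E=\big\{c_\delta\le|g|\le1/c_\delta,\ \ |\xi|\ge c_\delta,\ \ s\le1/c_\delta,\ \ \|x\|^2\ge3d/4\big\}
$$
*has probability at least $c_\delta$.*

*Proof.* First let $z$ be a standard Gaussian independent of $(y,z^*)$. Since $g$ has a finite exponent, it is not almost surely zero. So, for some $R$, the event $\{1/R\le|g|\le R,\ |z|\le R,\ |z^*|\le R\}$ has probability $p>0$. Removing the strip $|z^*-mz|<p/2$ leaves probability at least $p/2$, for every $m$.

On the square $[-R,R]^2$ and for $|m|\le1-\delta$, the quantity $s$ is bounded. By (5) and Lemma 3, the true density of $(z^*,z)$ on this square is at least a constant times the product density. Finally, $\xi=z^*-mz$, and $\|x\|^2<3d/4$ has probability $o(1)$. ∎

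One step of SGD maps $m$ to
$$
m'=\frac{m+\eta g\xi}{N},\qquad N=\sqrt{1+\eta^2g^2\|P_wx\|^2}. \tag{8}
$$
Since $0\le1-1/N\le\eta^2g^2\|x\|^2/2$, the increment $\Delta=m'-m$ satisfies
$$
\|\Delta-\eta g\xi\|_{L^p}\le C_p\,\eta^2d\,(|m|+\eta) \tag{9}
$$
for every $p$ and under every admissible law.

### A.3 First Phase: Leaving the Equator

For the rest of Appendix A, $g$ is alternating and $\eta=\theta\varepsilon^{k+2}$ with $\theta\le\theta_0\le1$. Thus $\eta d=\theta\varepsilon^{k-2}=o(1)$, and $\|\Delta\|_{L^p}\le C_p\eta$. We condition on radii that satisfy Lemma 1.

**Lemma 6.** *Let the short examples be those of steps $t_1+1,\dots,t_2$. Let $\tau$ be the first $t\ge t_1$ such that $|m_t|\ge\bar m$ or $t=t_2$. If $\theta_0$ is small enough, then $\mathbb E[\tau-t_1]\le C_\theta\,d^{k/2}\ell_d$.*

*Proof.* We exhibit a function of bounded range whose expectation increases at every step before $\tau$. By optional stopping, $\mathbb E[\tau-t_1]$ is at most the range divided by the increase. All expectations below are conditional on the past, with $|m|<\bar m$ and $r$ short.

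*Odd $k$.* By (7) and (9), for $\theta_0$ small enough,
$$
\mathbb E\Delta\ge\eta\big[c(\varepsilon+|m|)^{k-1}-C\theta\,\varepsilon^{k-2}(|m|+\varepsilon)\big]\ge c\,\eta\,(\varepsilon+|m|)^{k-1}.
$$
Let $V(m)=\int_0^m(\varepsilon^2+u^2)^{-(k-1)/2}\,du$. On all of $\mathbb R$,
$$
|V|\le C\varepsilon^{-(k-2)},\qquad V'(m)\ge(\varepsilon+|m|)^{-(k-1)},\qquad|V''|\le C\varepsilon^{-k}.
$$
Taylor's formula gives $\mathbb E[V(m')-V(m)]\ge c\eta-C\eta^2\varepsilon^{-k}\ge c\eta/2$. Hence $\mathbb E[\tau-t_1]\le C\varepsilon^{-(k-2)}/\eta=C\theta^{-1}d^{k/2}$.

*Even $k$.* Here (7) allows an adverse drift when $|m|=O(d^{-1/2})$, and we use the noise to cross that region. Put $u=\sqrt d\,m$, $\Delta_u=\sqrt d\,\Delta$ and $\kappa=\eta\varepsilon^{k-2}=\theta d^{-k/2}$. Note that $\eta^2d=\theta\kappa$. For $\theta_0$ small enough, (7), (9) and Lemma 5 give
$$
\operatorname{sgn}(u)\,\mathbb E\Delta_u\ge\kappa(c_1|u|-C_1),\qquad c_2\kappa\le\mathbb E\Delta_u^2\le C_2\kappa,\qquad\mathbb E|\Delta_u|^3=o(\kappa), \tag{10}
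$$
where $c_2$ depends on $\theta$. Define
$$
\Lambda=\frac{8C_1}{c_2},\qquad K=\frac{2C_1+\Lambda C_2}{c_1},\qquad B(u)=3\cosh(\Lambda K)+\cosh(\Lambda u),
$$
and let $V=\log\log B$. This function is even, has bounded third derivative, and satisfies $0\le V\le C\log d$ for $|u|\le\sqrt d$.

Set $H=\Lambda^2\cosh(\Lambda u)/(B\log B)$. Differentiating, and using $\log B\ge1$, we get
$$
V'=\frac{\Lambda\sinh(\Lambda u)}{B\log B},\qquad\Lambda|V'|\le H,\qquad V''\ge H-2\Lambda|V'|\,\frac{\cosh(\Lambda u)}{B}.
$$
The expected increment of $V$ is $V'\,\mathbb E\Delta_u+\frac12V''\,\mathbb E\Delta_u^2+o(\kappa)$. We bound the sum of the first two terms in two regions.

- If $|u|\le K$, then $\cosh(\Lambda u)\le B/4$, so $V''\ge H/2$. The sum is at least $\kappa H(c_2/4-C_1/\Lambda)=\kappa Hc_2/8$. On $[-K,K]$, $H$ is bounded below by a positive constant.
- If $|u|>K$, we use $V''\ge-\Lambda|V'|$. The sum is at least $\kappa|V'|(c_1|u|-C_1-\Lambda C_2/2)\ge\kappa c_1|uV'|/2$. On this region, $|uV'|$ is bounded below by a positive constant, because it is positive, continuous and tends to $1$ at infinity.

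The expected increment is therefore at least $c\kappa$. Hence $\mathbb E[\tau-t_1]\le C_\theta\,d^{k/2}\log d$. ∎

Since $t_2-t_1\ge\rho n$, Markov's inequality shows that
$$
\tau\le n/4\quad\text{and}\quad|m_\tau|\ge\bar m \tag{11}
$$
with probability at least $1-\delta/3$, once the constant $C$ of Theorem 3 is large enough.

### A.4 Second Phase: Keeping the Overlap

Let $W=\lceil\log d/\eta\rceil$. Since $k\ge3$, we have $W=o(d^{k/2})$, so $W\le n/4$.

Let $\mathcal M_t$ be the martingale part of $m_t$. For $0\le t'-t\le W$, Burkholder's inequality gives
$$
\|\mathcal M_{t'}-\mathcal M_t\|_{L^p}\le C_p\,\eta\sqrt W\le C_p\sqrt{\eta\log d}.
$$
Take $p$ large and a union bound over the $O(d^{2k})$ pairs. With probability $1-o(1)$, all these differences are at most $\eta^{1/3}$ in absolute value. We work on this event. In particular, every step changes the overlap by at most $2\eta^{1/3}$.

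**Lemma 7.** *Fix $-1<u_1<u_2\le u_3<1$, and suppose that $h>0$ on $I=[u_1,u_3]$. If $m_t\ge u_2$, then $m_{t'}>u_1$ for all $t'\in[t,n]$, and $m_{t'}\ge u_3-3\eta^{1/3}$ for all $t'\in[t+W,n]$.*

*Proof.* By the continuity of $h$, Lemma 4 and (9), a step taken from $I$ has conditional mean at least $c\eta$, for every typical radius. So $l\le W$ consecutive steps taken from $I$ increase the overlap by at least $c\eta l-\eta^{1/3}$. For $l=W$ this exceeds $2$, which is impossible.

Every stay in $I$ therefore lasts fewer than $W$ steps. Up to and including its exit, the overlap never falls more than $\eta^{1/3}$ below its value at the start of the stay. A stay that starts at time $t$ starts at height at least $u_2$. A stay entered from above starts at height at least $u_3-2\eta^{1/3}$. In both cases the exit can only be upwards, and the two claims follow. ∎

We may assume that $\delta\le m^*/2$.

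If $k$ is odd, then $h>0$ on $[-\bar m,-\bar m/2]$, and $m_0\ge-\bar m/2$ with probability $1-o(1)$. Lemma 7 gives $m_t>-\bar m$ for all $t$, so (11) means that $m_\tau\ge\bar m$.

Whenever $m_\tau\ge\bar m$, apply Lemma 7 at time $\tau$ with $(u_1,u_2,u_3)=(\bar m/2,\ \bar m,\ m^*-\delta/2)$. If $k$ is even and $m_\tau\le-\bar m$, apply the same argument to $-m_t$. Since $\tau+W\le n/2$, this proves part 1. It also shows that $m_t$ has a constant sign for $t\ge n/2$.

### A.5 Averaging the Iterates

On the event of part 1, $|\langle\bar w,w^*\rangle|\ge nm^*/4$. It remains to bound the orthogonal component $\sum_{t>n/2}\nu_te_t$. The expectations below are conditional on the radii only.

At one step, write $x=zw+z_\perp w^\perp+x'$. The orthogonal component of the new iterate is
$$
\big((\nu-\eta g\,mz_\perp)\,e+\eta g\,x'\big)/N .
$$
Hence $\chi_t=\langle e_t,e_{t-1}\rangle$ is a function of $m_{t-1}$ and of the triple $(y,z,z_\perp)$ of step $t$. It satisfies $1-\chi_t^2\ge\eta^2g^2\|x'\|^2/N^2$.

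Fix $\delta'\in(0,1)$, and let $I_t=\mathbf 1\{\nu_t\ge\delta'\}$. On the event of Lemma 5, we have $\|x'\|^2\ge d/2$ and $N^2\le2$. Therefore
$$
\mathbb E\big[1-|\chi_{t+1}|\ \big|\ \text{first }t\text{ steps}\big]\ge p_0\,I_t,\qquad p_0=c_{\delta'}\,\eta^2d=c_{\delta'}\,\theta^2d^{-k/2}. \tag{12}
$$

Let $\mathcal G$ be generated by $m_0$ and all the triples $(y,z,z_\perp)$. By (8), and since $\|P_wx\|^2=r^2-z^2$, all the $m_t$ and $\chi_t$ are $\mathcal G$-measurable. The law of a triple depends on the past only through the current overlap. So, given $\mathcal G$ and the earlier iterates, the direction of $x'$ is still uniform in the orthogonal complement of $w^*$ and $e$. It follows that, for $t\le t'$,
$$
\mathbb E\big[\langle e_t,e_{t'}\rangle\,\big|\,\mathcal G\big]=\prod_{t<l\le t'}\chi_l .
$$

Let $\pi_{t,t'}$ be the absolute value of this product. By (12), $\mathbb E[\pi_{t,t'}-\pi_{t,t'+1}]\ge p_0\,\mathbb E[\pi_{t,t'}I_{t'}]$ for $t'<n$. Summing over $t'$ gives $\sum_{t'=t}^n\mathbb E[\pi_{t,t'}I_{t'}]\le1+1/p_0$. Thus
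$$
\mathbb E\Big\|\sum_{n/2<t\le n}I_t\nu_te_t\Big\|^2\le2n(1+1/p_0)\le C_{\theta,\delta'}\,n\,d^{k/2}.
$$
If the constant $C$ of Theorem 3 is large enough, this norm is at most $\delta'n$ with probability at least $1-\delta/3$. The terms with $I_t=0$ contribute at most another $\delta'n$.

The orthogonal component of $\bar w$ therefore has norm at most $(8\delta'/m^*)\,|\langle\bar w,w^*\rangle|$. Taking $\delta'=\delta m^*/8$ proves part 2. The total failure probability is at most $2\delta/3+o(1)$. ∎

## B Proof of Theorem 4

For odd $k$, replacing $(f^{(q)},w_q^*)$ by $(f^{(q)}(-\,\cdot),-w_q^*)$ changes the sign of the $k$-th Hermite coefficient and leaves $y$ unchanged. So, for either parity, we may assume that $g$ is alternating for each of the single-index models $y=f^{(q)}(z^*)$. Let $h_r^{(q)}$ be the corresponding drifts. Let $m^{(q)}=\langle w,w_q^*\rangle$, and note that $\max_q|m^{(q)}|\asymp\|\Pi w\|$.

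The update (1) is affine in $y$, and its label-free part contributes nothing to the mean of $gP_wx$. By rotational symmetry,
$$
\mathbb E_r[g\,P_wx]=\sum_q\frac{h_r^{(q)}(m^{(q)})}{1-(m^{(q)})^2}\,P_ww_q^* . \tag{13}
$$
All moments of $g$ and $\|\Pi P_wx\|$ are bounded. One step maps $\Pi w$ to $(\Pi w+\eta g\,\Pi P_wx)/N$, so the analogue of (9) holds for $\Pi w$ and for any fixed linear function of it. Below, $r$ is short and $\|\Pi w\|\le\bar m$, for a small enough constant $\bar m$.

*Odd $k$.* Let $v$ be the vector in the range of $\Pi$ with $\langle v,w_q^*\rangle=1$ for all $q$. Its norm is a constant. Put $S=\langle v,w\rangle$. Then $\langle v,P_ww_q^*\rangle=1-m^{(q)}S\ge1/2$. By (7) and (13),
$$
\mathbb E_r\big[g\,\langle v,P_wx\rangle\big]\ge c\,(\varepsilon+|S|)^{k-1}.
$$
The odd case of Lemma 6 now applies to $V(S)$, with the process stopped when $\|\Pi w\|\ge\bar m$.

*Even $k$.* Let $v=\Pi w/\|\Pi w\|$. Then $\langle v,P_ww_q^*\rangle=m^{(q)}(1-\|\Pi w\|^2)/\|\Pi w\|$. By (7) and (13),
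$$
\mathbb E_r\big[g\,\langle v,P_wx\rangle\big]\ge c\,\varepsilon^{k-2}\|\Pi w\|-C\varepsilon^k .
$$
For large $d$, the joint density of $(\Pi x,z)$ is bounded below on each compact set. The proof of Lemma 5, with the strip taken around $\langle v,x\rangle=\langle v,w\rangle z$, then gives $\mathbb E_r[g^2\langle v,P_wx\rangle^2]\ge c$.

Thus the radial component of the increment of $u=\sqrt d\,\Pi w$ satisfies the first two bounds in (10), and the full increment has third moment $o(\kappa)$. Take $V$ from the even case of Lemma 6. Since $V$ is even and analytic, $u\mapsto V(\|u\|)$ is smooth, and its third derivatives are bounded. Its Hessian is
$$
V''\,vv^\top+\frac{V'}{\|u\|}\,(\Pi-vv^\top)\succeq V''\,vv^\top .
$$
The same computation gives an expected increment of at least $c\kappa$.

In both cases, Lemma 1 and Markov's inequality complete the proof as in (11). ∎

## C Proof of Theorem 5

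Both parts follow from one estimate.

**Lemma 8.** *There are $c_3,C_3>0$ with the following property. Let $C_3\log d/\sqrt d\le M\le1/2$. Suppose that each example has, given the past, an admissible law under which $|\mathbb E[g\xi]|\le D$ for all $|m|\le M$. If $n\le\min\{d^k,\ c_3\,dM^2/D^2\}$, then $\max_{t\le n}|m_t|<M$ with probability $1-o(1)$.*

*Proof.* Put $u=\sqrt d\,m$ and $L=\sqrt d\,M$. Consider one step from $|u|<L$, with learning rate $\eta$, and let $v=\min\{1,\eta^2d\}$. By (8),
$$
u'=u-uY+Z,\qquad Y=1-1/N\in[0,1],\qquad Z=\sqrt d\,\eta\,g\,\xi/N .
$$

*Bounds on $Y$ and $Z$.* We have both $|Z|\le\eta\sqrt d\,|g\xi|$ and $|Z|\le U:=\sqrt d\,|z_\perp|/\|P_wx\|$. The direction of $P_wx$ is uniform in dimension $d-1$, so $\mathbb Ee^{4U}\le C$. Consequently,
$$
\mathbb E\big[Z^2e^{|Z|}\big]\le Cv,\qquad|\mathbb EZ|\le C .
$$
If $v<1$, then $Z=\sqrt v\,g\xi\,(1-Y)$ and $\mathbb E|g\xi Y|\le Cv$. In this case we also have
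$$
|\mathbb EZ|\le\sqrt v\,D+Cv .
$$
On the event $\mathcal E$ of Lemma 5 with $\delta=1/2$, we have $\|P_wx\|^2\ge d/2$. Hence $Y\ge cv$ and $|Z|\le C$ on $\mathcal E$.

*One step.* Let $\lambda\in(0,1]$ and $L/2\le u<L$. Write
$$
e^{\lambda(u'-u)}=e^{\lambda Z}-e^{\lambda Z}\big(1-e^{-\lambda uY}\big).
$$
The subtracted term is nonnegative, and we keep it only on $\mathcal E$. With constants that do not depend on $\lambda$,
$$
\mathbb Ee^{\lambda(u'-u)}\le1+\lambda|\mathbb EZ|+C\lambda v-c\min\{1,\lambda Lv\}.
$$
Fix a constant $\lambda$ so small that the right side is at most $1$ whenever $\lambda Lv\ge1$. If instead $\lambda Lv<1$, then $v<1$ for large $d$, because $L\to\infty$. The right side is then at most
$$
1+\lambda\big(\sqrt v\,D-cLv/2\big)\le1+CD^2/L .
$$
For $u<L/2$, we simply use $u'\le L/2+U$, which gives $\mathbb Ee^{\lambda u'}\le Ce^{\lambda L/2}$.

*Iteration.* Stop the process when $|u|\ge L$, and let $\Phi_t$ be $e^{\lambda u}$ evaluated along the stopped process. We have $\mathbb E\Phi_0\le C$ and
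$$
\mathbb E\Phi_{t+1}\le(1+CD^2/L)\,\mathbb E\Phi_t+Ce^{\lambda L/2}.
$$
Since $n\le c_3L^2/D^2$, a small enough $c_3$ gives $\mathbb E\Phi_n\le C(n+1)e^{3\lambda L/4}$. The probability of stopping at $u\ge L$ is therefore at most $C(n+1)e^{-\lambda L/4}$. This is $o(1)$ for $C_3=4(k+1)/\lambda$. The same argument applies to $-u$. ∎

For part 1, take $M=C_3\log d/\sqrt d$. By (3) with $j=0$, we may take $D=CM^{k-1}$.

For part 2, condition on the radii, which are all typical with probability $1-o(1)$, and take $M=(\log d/d)^{1/4}$. Then $\sqrt{\bar\alpha}\le CM$, so (6) again allows $D=CM^{k-1}$.

In both cases Lemma 8 applies for $n\le c\,d\,M^{-(2k-4)}$. Substituting the two values of $M$ gives the stated bounds. ∎

## D Verification of the Sign Condition

**Proof of Proposition 1.** For both updates in (1) and for $i\ge1$,
$$
\gamma_{i,j}=a\,f_i\,\beta_j,\qquad\beta_j=\mathbb E[\sigma'(G)\,\mathrm{He}_j(G)].
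$$
Let $\varphi$ be the standard Gaussian density. For $\sigma(z)=\max\{z+b,0\}$, we have $\beta_0=\mathbb P(G>-b)$ and $\beta_j=\varphi(b)\,\mathrm{He}_{j-1}(-b)$ for $j\ge1$.

Both $\mathrm{He}_{2l}(0)$ and $\mathrm{He}_{2l+1}'(0)$ are nonzero, with sign $(-1)^l$. Hence, for small enough $b>0$, each $\beta_j$ with $j\le k-1$ is nonzero with sign $(-1)^{\lfloor j/2\rfloor}$. The sign of $\gamma_{k,k-1-2j}$ is then that of $af_k(-1)^{\lfloor(k-1)/2\rfloor-j}$, which is $(-1)^j$ by the choice of $a$. ∎

**Proof of Corollary 2.** Skipping the examples with $y>y_0$ amounts to using
$$
g(y,z)=\mathbf 1\{y\le y_0\}\;a\,(y-a\sigma(z))\,\sigma'(z).
$$
A skipped example counts as a step that leaves the iterate unchanged. By the definition of $k=k_G$, we have $\gamma_{i,j}=0$ for $1\le i<k$.

Let $\zeta(y)=\mathbb E[\mathrm{He}_k(z^*)\mid y]$. This function is not almost surely zero, and it has mean zero, so it cannot be supported on $\{y=0\}$. Hence $y\zeta(y)$ is the density of a nonzero finite signed measure with respect to the law of $y$. There is therefore a threshold $y_0$ such that
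$$
F_0:=\mathbb E\big[y\,\zeta(y)\,\mathbf 1\{y\le y_0\}\big]\ne0 .
$$
For this threshold, $\gamma_{k,j}=aF_0\beta_j+O(a^2)$ as $a\to0$, for each $j\le k-1$. Take $a$ to be a small enough constant with the sign of $(-1)^{\lfloor(k-1)/2\rfloor}F_0$. Then $g$ is alternating with exponent $k$, and Theorem 3 applies. ∎
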